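# Purposive sampling designs that are robust against unknown dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a survey has to be randomised in order to be protected against unknown correlation. A population total is to be predicted under a linear model with $p$ regressors and known bounds on the error variances, and a dissimilarity between units is given. We show that there is one fixed sample of at most $n$ units, with non-negative calibrated weights, that works for every non-negative correlation function decreasing with the dissimilarity. Its prediction mean squared error never exceeds the Godambe–Joshi bound for $n-O(p\log n+\log^8 n)$ independent observations. The constant is absolute. Nothing is assumed about the size or dimension of the population, or about the range or smoothness of the correlation. Under Royall's conditions, which hold for equal variance bounds and a model with an intercept, no randomised, sequential or nonlinear strategy improves on that bound. For fixed $p$, randomisation is then worth at most polylogarithmically many observations. A similar result, at a cost of $O(p\log n+n^{4/5}\log^2 n)$ observations, holds for all continuous isotropic correlation functions in two or more dimensions. It fails in one dimension. We also show that an arbitrary family of models whose second moment matrices span $d$ dimensions costs $o(n)$ observations if $p+d=o(n)$, and that this can fail when $d$ is a large multiple of $n$.

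**Keywords** Balanced sampling · Discrepancy · Minimax · Prediction · Randomisation · Spatial correlation

## 1 Introduction

A finite population has $N$ units. Unit $i$ carries an auxiliary vector $\mathbf x_i\in R^q$, known in advance, and a value $Y_i$ that is seen only if the unit is sampled. The total $T=\sum_i Y_i$ is to be predicted from a sample $s$ of $n$ units. A *strategy* is a selection rule together with a predictor. It is *purposive* if the sample is fixed, so that no averaging over samples enters its mean squared error.

The attraction of randomising is clearest when the $Y_i$ have a common unknown mean and unit variances, their correlations are non-negative, and $T$ is predicted by $N\bar Y_s$.

1. Under simple random sampling the mean squared error is at most $N(N/n-1)$, whatever the correlations. This guarantee concerns an average over all samples, and not the sample in hand.
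2. A purposive sample also has mean squared error $N(N/n-1)$ if the $Y_i$ are independent. If they are correlated, its mean squared error can be of order $N^2$.

Balancing protects a purposive sample against finitely many omitted regressors (Royall and Herson 1973). Welsh and Wiens (2013) sought protection against misspecified means, variances and correlations together, in the hope of overcoming the distrust of model-based designs; see also Zhai and Wiens (2015). Their treatment of correlation rests on a lemma, pursued in Wiens (2024), that independence is least favourable among covariance matrices of bounded induced norm. Such a bound excludes strong dependence. The exponential correlation matrices in their simulation study have norm of order $N$, so the variance of the correlated component must vanish as $N$ grows. Their lemma also holds for every sample, and so does not identify samples that resist dependence.

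In this article we remove the norm bound. We show that, when correlation decreases with distance, the designer can *make* independence least favourable, up to a few observations, by the choice of sample and weights.

Earlier results of this kind need special geometry, randomisation or a known kernel. For units equally spaced on a line, Cochran (1946) and Hájek (1959) established the merits of systematic sampling under convex decreasing correlation functions. Bellhouse (1977) found no correspondingly optimal design in the plane. Bickel and Herzberg (1979) treated autocorrelation in time asymptotically, and Rabhi and Wiens (2016) computed designs for neighbourhoods of a spectral density. Spatially and distributionally balanced designs (Grafström et al. 2012; Robertson et al. 2026) are probability designs. For one known kernel, a deterministic subset can match random sampling by an averaging or greedy argument (see Karnin and Liberty 2019), but the subset depends on the kernel. The minimax strategies for unstructured sets of populations are randomised (Bickel and Lehmann 1981; Cheng and Li 1983; Aronow and Lopatto 2026). We know of no earlier result in which a fixed sample from an arbitrary population attains the minimax constant over a nonparametric class of strong correlations.

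Section 2 defines the neighbourhoods and gives the lower bound. The main theorems are in Sect. 3, and the construction behind them is in Sect. 4. Section 5 exhibits populations for which randomisation is needed. Proofs are in the Appendix. Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line.

## 2 The working model and its neighbourhoods

Let $\mathbf Z$ be the $N\times p$ matrix of regressors, and write

$$\mathbf Y=\mathbf Z\boldsymbol\theta+\mathbf e,\qquad \mathbf K=\mathrm E(\mathbf e\mathbf e^T),$$

with $\boldsymbol\theta$ unrestricted. In the notation of Welsh and Wiens (2013), with the identity transformation, $\mathbf K=\mathbf f\mathbf f^T+\sigma_\varepsilon^2\mathbf G+\mathbf H$. The three terms are the departure from the linear mean, the variances of the independent errors, and the covariance of a correlated process.

A linear purposive strategy is a vector $\mathbf w\in R^N$. Its sample is $s=\{i:w_i\ne0\}$, its *size* is $|s|$, and its predictor is $\hat T=\mathbf w^T\mathbf Y$. Its mean squared error is bounded in $\boldsymbol\theta$ only if $\mathbf w$ is *calibrated*, that is, $\mathbf Z^T\mathbf w=\mathbf Z^T\mathbf 1$. In that case

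$$\mathrm E(\hat T-T)^2=\mathcal L(\mathbf w,\mathbf K)\overset{def}{=}(\mathbf w-\mathbf 1)^T\mathbf K(\mathbf w-\mathbf 1).$$

We use this exact loss, and not a surrogate for it. In a linear randomised strategy $\mathbf w$ is random and independent of $\mathbf Y$, and the loss is averaged over $\mathbf w$.

The designer specifies variance bounds $v_i>0$, scales $0\le\kappa_i\le v_i^{1/2}$ for the correlated component, and dissimilarities $\delta_{ij}=\delta_{ji}\ge0$. The dissimilarities need not satisfy the triangle inequality. We consider the positive semidefinite matrices $\mathbf K$ with

$$K_{ii}\le v_i,\qquad K_{ij}=\kappa_i\kappa_j\,\rho(\delta_{ij})\quad(i\ne j),\tag{1}$$

where $\rho$ is unknown. There are two neighbourhoods.

- In $\mathcal K_{\rm mon}$, $\rho$ is any non-increasing function with values in $[0,1]$.
- In $\mathcal K_{\rm iso}$, $\rho(\delta)=\int J_0(\omega\delta)\,dF(\omega)$, where $J_0$ is the Bessel function and $F$ is any measure on $[0,\infty)$ of mass at most one.

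The first contains the exponential, Gaussian, Matérn, spherical and Cauchy families with all values of their parameters, as well as nested cluster effects. By Schoenberg (1938), the continuous isotropic correlation functions of the plane are the probability mixtures of $J_0(\omega\delta)$. An isotropic correlation function on $R^q$, $q\ge2$, restricts to one on a plane. With $\delta_{ij}=\|\mathbf x_i-\mathbf x_j\|$, the second neighbourhood therefore covers every continuous isotropic correlation function on $R^q$, including those that oscillate. Both neighbourhoods allow any variances below the bounds.

For $0<n\le N$, the Godambe–Joshi bound is

$$\varphi(n)=\min\Big\{\sum_i v_i(\pi_i^{-1}-1):\ 0<\pi_i\le1,\ \sum_i\pi_i\le n\Big\}.\tag{2}$$

The minimum is attained at $\pi_i=\min(1,\lambda v_i^{1/2})$, with $\lambda$ chosen so that $\sum_i\pi_i=n$. For $v_i\equiv1$ we have $\varphi(n)=N(N/n-1)$. For lower bounds only, we use the conditions of Royall (1992):

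(R) The vectors $(v_i)$ and $(v_i^{1/2})$ lie in the column space of $\mathbf Z$, and $n\max_i v_i^{1/2}\le\sum_i v_i^{1/2}$.

These hold when the $v_i$ are equal and the model has an intercept. The following lemma is essentially due to Godambe and Joshi (1965) and Royall (1992).

**Lemma 1** *Let the errors be independent $N(0,v_i)$ variables, a model belonging to both neighbourhoods. Consider a strategy of expected size at most $n$.*

(i) *If it is linear and design-unbiased, so that $\mathrm E\mathbf w=\mathbf 1$, its mean squared error is at least $\varphi(n)$.*

(ii) *Under* (R), $\sup_{\boldsymbol\theta}\mathrm E(\hat T-T)^2\ge\varphi(n)$ *for every predictor, linear or not, even if the selection is randomised and depends on values already observed.*

## 3 The maximum loss of purposive strategies

Our main result is that one purposive strategy nearly attains this bound throughout $\mathcal K_{\rm mon}$.

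**Theorem 1** *There is an absolute constant $C$ with the following property. Let $3\le n\le N$, and suppose that*

$$r=C(p\log n+\log^8n)<n.$$

*For any $\mathbf Z$, $v_i$, $\kappa_i$ and $\delta_{ij}$ as in Sect. 2, there is a calibrated $\mathbf w\ge\mathbf 0$ of size at most $n$ such that*

$$\sup_{\mathbf K\in\mathcal K_{\rm mon}}\mathcal L(\mathbf w,\mathbf K)\le\varphi(n-r).$$

**Theorem 2** *Theorem 1 also holds for $\mathcal K_{\rm iso}$, with $r=C(p\log n+n^{4/5}\log^2n)$.*

Combining these theorems with Lemma 1 gives the following.

**Corollary 1** *Over its neighbourhood, the purposive strategy of Theorem 1 or 2 has maximum mean squared error no larger than that of any linear design-unbiased strategy of expected size $n-r$. Under* (R) *the comparison extends to all strategies of expected size $n-r$. If the $v_i$ are equal, the model has an intercept and $n<N$, the ratio of its maximum loss to the minimax value over all strategies of expected size $n$ is at most*

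$$\frac{n}{n-r}\Big(1+\frac r{N-n}\Big).$$

For fixed $p$ and a sampling fraction bounded away from one, this ratio is $1+O(n^{-1}\log^8n)$ over $\mathcal K_{\rm mon}$, uniformly in the population.

The next result needs no structure of the form (1) and no variance bounds, and it compares the strategies model by model. Since $\mathbf K$ is a second moment matrix, it covers errors in the mean as well.

**Theorem 3** *Let $\mathcal K$ be any set of positive semidefinite matrices whose linear span has dimension $d\ge1$, and put $m=p+d$. Let $0<\pi_i\le1$ and $n=\sum_i\pi_i$. There is a calibrated $\mathbf w$, with $0\le w_i\le1/\pi_i$ and size at most*

$$n+m\{3+\log(1+4n/m)\},$$

*such that*

$$\mathcal L(\mathbf w,\mathbf K)\le\sum_i(\pi_i^{-1}-1)K_{ii}\qquad\text{for every }\mathbf K\in\mathcal K.\tag{3}$$

The right side of (3) is the mean squared error that Poisson sampling and the Horvitz–Thompson difference estimator would achieve if $\boldsymbol\theta$ were known. The number of extra units is $o(n)$ whenever $m=o(n)$.

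*Remark 1* The loss of a calibrated $\mathbf w$ is unchanged if $\mathbf K$ is replaced by $\mathbf Q\mathbf K\mathbf Q^T$, where $\mathbf Q\mathbf e$ is the residual from any fixed weighted regression of $\mathbf e$ on $\mathbf Z$. This replacement does not increase $d$. The right side of (3) may thus be taken to be the expected linearised variance of a regression estimator under Poisson sampling. With an intercept and $\pi_i=n/N$, one fixed sample of the stated size is at least as good as simple random sampling of $n$ units with the predictor $N\bar Y_s$, under every model in $\mathcal K$.

*Remark 2* Theorem 3 covers some transformation models. Let $Y_i=\gamma\{(\mathbf Z\boldsymbol\theta)_i+U_i\}$, where $\gamma$ is an unknown polynomial of degree at most $k$, and $(U_i)$ is centred Gaussian with covariance in a given space of dimension $d_0$. Take $\mathbf K=\mathrm E(\mathbf Y\mathbf Y^T)$. This is a polynomial, of degree bounded in terms of $k$, in $\boldsymbol\theta$, the $d_0$ covariance parameters and the coefficients of $\gamma$. Hence $d$ is bounded in terms of $p$, $d_0$ and $k$. When these are fixed, (3) holds for all parameter values with $O(\log n)$ extra units.

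*Remark 3* Welsh and Wiens also allow any departure $\mathbf f$ from the mean with $\mathbf Z^T\mathbf f=\mathbf 0$ and $\|\mathbf f\|\le\tau_f$. This adds $\tau_f^2\|\mathbf w-\mathbf 1\|^2$ to the maximum loss, so Theorems 1 and 2 remain valid with $v_i+\tau_f^2$ in place of $v_i$ in (2). Corollary 1 does not extend in this way, because randomisation does help against an unstructured $\mathbf f$.

## 4 Constructing the designs

For Theorems 1 and 2 we start from a vector $\boldsymbol\pi$ of inclusion probabilities and move it, as a martingale, towards the vertices of $[0,1]^N$. This is the idea of the cube method (Deville and Tillé 2004) and of constrained walks in discrepancy theory (Lovett and Meka 2015; Bansal et al. 2019). Randomness serves here only to locate one good sample.

The loss under a given model is the sum of a drift and a martingale. Constraining the motion can only lower the drift, because the model is positive semidefinite. We use constraints to suppress the martingales of a few reference matrices. To absorb the remaining fluctuations, we give the motions of nearby units a small negative correlation, as in semidefinite lower bounds for the maximum cut (Carlson et al. 2021). For monotone correlation functions the resulting gain outweighs the fluctuations at all large scales, and so polylogarithmically many constraints suffice.

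Call a matrix *hollow* if it is symmetric with zero diagonal. A *correlation matrix* is positive semidefinite with unit diagonal. Write $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A\mathbf B)$, let $\|\cdot\|_F$ be the Frobenius norm, and put

$$\|\mathbf A\|_\pi^2=\sum_{i,j}A_{ij}^2\,\pi_i(1-\pi_i)\pi_j(1-\pi_j),\qquad V(\boldsymbol\pi)=\sum_i\pi_i(1-\pi_i).$$

Let $N\ge3$ and $\ell=\log N$. The construction has three ingredients:

1. a vector $\boldsymbol\pi\in[0,1]^N$ and an $N\times p$ matrix $\tilde{\mathbf Z}$;
2. pairs $(\mathbf A_k^\circ,\mathbf B_k)$, $k=1,\dots,d$, of hollow matrices, the entries of $\mathbf B_k$ lying in $[0,1]$, and a subset $\mathcal J\subset\{1,\dots,d\}$;
3. a set $\mathcal A$ of at most $N^9$ hollow matrices, each $\mathbf A\in\mathcal A$ having an index $k=k(\mathbf A)$ for which $|\mathbf A-\mathbf A_k^\circ|\le\mathbf B_k$ entrywise.

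**Lemma 2** *Let $m=p+3d+3$. There are $\boldsymbol\xi\in[0,1]^N$ and hollow matrices $\mathbf M$ and $\boldsymbol\Gamma$ with the following properties, where $\mathbf u=\boldsymbol\xi-\boldsymbol\pi$.*

(a) $\tilde{\mathbf Z}^T\mathbf u=\mathbf 0$, $\mathbf 1^T\mathbf u=0$, *and $u_i=0$ whenever $\pi_i\in\{0,1\}$.*

(b) *At most $\sum_i\pi_i+Cm$ entries of $\boldsymbol\xi$ are non-zero.*

(c) *Every correlation matrix $\mathbf R$ satisfies*
$$\mathbf u^T\mathbf R\mathbf u\le V(\boldsymbol\pi)+Cm\ell+\langle\mathbf R,\mathbf M-\boldsymbol\Gamma\rangle.$$

(d) $|M_{ij}|\le C\ell$, *and every $\mathbf A\in\mathcal A$ satisfies*
$$|\langle\mathbf A,\mathbf M\rangle|\le C\ell^2\big(\|\mathbf B_{k(\mathbf A)}\|_\pi+\ell\sqrt m\big).$$

(e) *The entries of $\boldsymbol\Gamma$ are non-negative, and $\boldsymbol\Gamma=\mathbf 0$ if $\mathcal J$ is empty. For $j\in\mathcal J$,*
$$\langle\mathbf B_j,\boldsymbol\Gamma\rangle\ge\big(c\|\mathbf B_j\|_\pi-C\sqrt m\big)/|\mathcal J|.$$

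To apply the lemma, put $\mu_{ij}=\kappa_i\kappa_j/(v_iv_j)^{1/2}\in[0,1]$. Let $\mathcal R$ be the set of correlation matrices with off-diagonal entries $\mu_{ij}\rho(\delta_{ij})$, where $\rho$ ranges over either the monotone or the isotropic class. Define

$$|\mathbf u|_{\mathcal R}=\sup_{\mathbf R\in\mathcal R}(\mathbf u^T\mathbf R\mathbf u)^{1/2}.$$

Since $\mathbf I\in\mathcal R$, this is a norm that dominates the Euclidean norm.

**Lemma 3** *Let $\nu\ge\max(1,\sum_i\pi_i)$. There is $\boldsymbol\xi\in[0,1]^N$ that satisfies* (a), *has at most $\nu+r_0$ non-zero entries, and satisfies*

$$|\boldsymbol\xi-\boldsymbol\pi|_{\mathcal R}^2\le V(\boldsymbol\pi)+r_0 .$$

*Here $r_0=C(p\ell+\ell^8)$ in the monotone case and $r_0=C(p\ell+\nu^{4/5}\ell^2+\ell^9)$ in the isotropic case.*

The weights are $w_i=\xi_i/\pi_i$. Repeated halving of the population, a standard device in discrepancy theory (Matoušek 1999), replaces $\log N$ by $\log n$. Theorem 3 needs no fluctuation bounds. We prove it by averaging a second-order condition over a subspace, in the spirit of Pesenti and Vladu (2023).

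## 5 Populations that need randomisation

For any correlation matrix $\mathbf K$, simple random sampling with the predictor $N\bar Y_s$ has loss at most $N^2/n$. The next result shows that linear purposive strategies cannot match this without some restriction on the models.

**Theorem 4** (i) *Let $x_1,\dots,x_N$ be real numbers that are linearly independent over the rationals. Let $\mathbf K_\omega$ have entries $\cos\{\omega(x_i-x_j)\}$. Every $\mathbf w$ of size at most $n\le N$ satisfies*
$$\sup_{\omega\ge0}\mathcal L(\mathbf w,\mathbf K_\omega)\ge(N-n)^2.$$

(ii) *Let $n$ be a positive integer, $N\ge2n$ and $Cn\le d\le2^n$. There is a set $\mathcal K$ of at most $d$ correlation matrices such that every $\mathbf w$ of size at most $n$ satisfies*
$$\max_{\mathbf K\in\mathcal K}\mathcal L(\mathbf w,\mathbf K)\ge c\,\frac{N^2}{n}\log\frac dn .$$

The cosines are isotropic correlation functions on the line. Isotropy alone thus makes randomisation asymptotically unnecessary in the plane, while on the line it need not even give a consistent predictor of the mean. Applying (i) to one coordinate shows that stationarity alone is insufficient in every dimension.

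Part (ii) shows that the condition $d=o(n)$, under which Theorem 3 costs $o(n)$ units, cannot be relaxed to $d=O(n)$. An overhead of order $d$ can also be necessary when $d$ is small. Take $\pi_i=2/3$ on $k$ units and $\pi_i=1$ on the rest. Let $\mathcal K$ consist of the $k$ projections onto those coordinates and the projection onto the remaining ones. Then (3) forces a census, which has size $n+k/3$.

Theorems 1 and 2 are existence results. We have not optimised their constants or exponents, and they give no useful numerical bound for small surveys. We do not know whether, for fixed $p$, the cost $r$ in Theorem 1 can be bounded independently of $n$.

## Appendix: Derivations

*Proof of Lemma 1* For (i), the Cauchy–Schwarz inequality and $\mathrm Ew_i=1$ give $\mathrm E(w_i-1)^2\ge1/\mathrm P(i\in s)-1$. Now use (2).

For (ii), (R) gives $\lambda=n/\sum_i v_i^{1/2}$ and $\varphi(n)=n/\lambda^2-\sum_i v_i$. A calibrated $\mathbf w$ supported on $s$ has $\sum v_iw_i=\sum v_i$ and $\sum v_i^{1/2}w_i=n/\lambda$. Summing $v_iw_i^2\ge2v_i^{1/2}w_i/\lambda-\lambda^{-2}$ over $s$ gives

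$$\sum_i v_i(w_i-1)^2\ge\varphi(n)+(n-|s|)/\lambda^2.\tag{4}$$

Give $\boldsymbol\theta$ the prior $N(\mathbf 0,t\mathbf I)$. Selection depends only on observed values and external randomisation, so the posterior variance of $T$ is the same as for the fixed sample $s$. It equals the minimum, over $\mathbf w$ supported on $s$, of

$$t\|\mathbf Z^T(\mathbf w-\mathbf 1)\|^2+\sum_i v_i(w_i-1)^2.$$

As $t\to\infty$ this increases to the minimum over calibrated $\mathbf w$, or to infinity if there is none. There are finitely many samples. For any $\epsilon>0$ and large $t$, every posterior variance is therefore at least the right side of (4) minus $\epsilon$. The Bayes risk is then at least $\varphi(n)-\epsilon$. □

*Proof of Lemma 2* **Step 1: the process.** Put $\tau=2\ell+1$ and fix $0<\vartheta\le1/(4m\tau)$. Let $\circ$ denote the entrywise product, and put $\mathbf B_k^{(2)}=\mathbf B_k\circ\mathbf B_k$. For a state $(\boldsymbol\xi,\boldsymbol\zeta)\in R^{2N}$ define $\mathbf u=\boldsymbol\xi-\boldsymbol\pi$ and

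$$a_i=\max\{\xi_i(1-\xi_i),0\},\qquad\mathbf D=\operatorname{diag}(\mathbf a),\qquad E_k=\mathbf a^T\mathbf B_k^{(2)}\mathbf a=\|\mathbf D^{1/2}\mathbf B_k\mathbf D^{1/2}\|_F^2,$$

$$\mathbf W=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\frac{\mathbf D^{1/2}\mathbf B_j\mathbf D^{1/2}}{(1+E_j)^{1/2}},\qquad\mathbf L=\mathbf D^{1/2}(\mathbf I-\mathbf W)^{1/2}.$$

We take $\mathbf W=\mathbf 0$ if $\mathcal J$ is empty. The matrix $\mathbf W$ is hollow, has non-negative entries and satisfies $\|\mathbf W\|_F\le1$, so $\mathbf L$ is well defined.

Let $\mathbf U$ be the $N\times m$ matrix whose columns are those of $\tilde{\mathbf Z}$, the vectors $\mathbf 1$, $\mathbf u$ and $\mathbf 1-2\boldsymbol\xi$, and, for each $k$,

$$\mathbf A_k^\circ\mathbf u,\qquad(\mathbf 1-2\boldsymbol\xi)\circ(\mathbf B_k^{(2)}\mathbf a),\qquad(\mathbf 1-2\boldsymbol\xi)\circ(\mathbf B_k^{(2)}\boldsymbol\zeta).$$

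Define

$$\mathbf S=\mathbf L\big(\mathbf I+\vartheta^{-3}\mathbf L^T\mathbf U\mathbf U^T\mathbf L\big)^{-1}\mathbf L^T.$$

The singular value decomposition of $\mathbf L^T\mathbf U$ shows that $\mathbf U^T\mathbf S\mathbf U\preceq\vartheta^3\mathbf I$ in the positive semidefinite order, and that

$$\mathbf S=\mathbf D^{1/2}(\mathbf I-\mathbf W-\mathbf P)\mathbf D^{1/2},\qquad\mathbf 0\preceq\mathbf P\preceq2\mathbf I,\qquad\operatorname{rank}\mathbf P\le m.\tag{5}$$

In particular $\mathbf 0\preceq\mathbf S\preceq2\mathbf D$, $S_{ii}=a_i(1-P_{ii})\le a_i$, $\operatorname{tr}\mathbf P\le2m$ and $\|\mathbf W+\mathbf P\|_F\le3\sqrt m$.

With $\boldsymbol\beta$ a standard Brownian motion, consider

$$d\boldsymbol\xi=\mathbf S^{1/2}d\boldsymbol\beta,\qquad d\boldsymbol\zeta=\mathbf a\,dt,\qquad\boldsymbol\xi(0)=\boldsymbol\pi,\quad\boldsymbol\zeta(0)=\mathbf 0.$$

The coefficients are bounded and continuous, so a weak solution exists (Karatzas and Shreve 1991, Theorem 5.4.22). Since $S_{ii}=0$ when $\xi_i\notin(0,1)$, Itô's formula applied to $\operatorname{dist}(\xi_i,[0,1])^3$ shows that $\xi_i$ stays in $[0,1]$. Being a martingale, it is absorbed at $0$ and $1$. Moreover,

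$$da_i=(1-2\xi_i)\,d\xi_i-S_{ii}\,dt.\tag{6}$$

Let $\Omega_1$ be the event that all $m$ components of $\int\mathbf U^Td\boldsymbol\xi$ stay in $[-\vartheta,\vartheta]$ up to time $\tau$. Each has quadratic variation at most $\vartheta^3\tau$, so Doob's inequality gives $\mathrm P(\Omega_1^c)\le m\tau\vartheta\le1/4$.

**Step 2: the size.** Let $\chi(t)$ be the number of coordinates in $(0,1)$. Let $h(t)$ be the expectation of

$$-\sum_i\{\xi_i\log\xi_i+(1-\xi_i)\log(1-\xi_i)\},$$

so that $0\le h\le\mathrm E\chi$. Apply Itô's formula to each summand, stopped when $\xi_i$ leaves $(\epsilon,1-\epsilon)$, and let $\epsilon\to0$. For almost every $t$ we obtain

$$h'=-\tfrac12\,\mathrm E\sum_{i:\,0<\xi_i<1}(1-P_{ii})\le m-\tfrac12\mathrm E\chi\le m-\tfrac12h.$$

Hence $h(2\ell)\le Ne^{-\ell}+2m=1+2m$, and

$$\int_{2\ell}^{\tau}\mathrm E\chi\,dt\le2m+2h(2\ell)\le8m.$$

Choose a non-random $t_*\in[2\ell,\tau]$ with $\mathrm E\chi(t_*)\le8m$. The event $\Omega_2=\{\chi(t_*)\le32m\}$ has probability at least $3/4$. On $\Omega_1\cap\Omega_2$ we also have $\sum_i\xi_i(t_*)\le\sum_i\pi_i+1$, so $\boldsymbol\xi(t_*)$ satisfies (b).

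Let $\mathbf M$ be the off-diagonal part of $\mathbf u(t_*)\mathbf u(t_*)^T-\int_0^{t_*}\mathbf S\,dt$, and let

$$\boldsymbol\Gamma=\int_0^{t_*}\mathbf D^{1/2}\mathbf W\mathbf D^{1/2}dt.$$

The entries of both matrices are at most $1+\tau$ in absolute value.

**Step 3: the drift.** In this step we work on $\Omega_1$, and integrals run over $[0,t_*]$. For a correlation matrix $\mathbf R$,

$$\mathbf u(t_*)^T\mathbf R\,\mathbf u(t_*)=2\int\mathbf u^Td\boldsymbol\xi+\langle\mathbf R,\mathbf M\rangle+\int\langle\mathbf R,\mathbf S\rangle\,dt.$$

The first term is at most $1$. Since $\mathbf R$ and $\mathbf P$ are positive semidefinite, (5) gives

$$\int\langle\mathbf R,\mathbf S\rangle\,dt\le\int\sum_ia_i\,dt-\langle\mathbf R,\boldsymbol\Gamma\rangle.$$

Now $\sum_ia_i=\operatorname{tr}\mathbf S+\sum_ia_iP_{ii}\le\operatorname{tr}\mathbf S+m/2$. Summing (6) over $i$ gives $\int\operatorname{tr}\mathbf S\,dt\le V(\boldsymbol\pi)+1$. This proves (c).

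**Step 4: the quantities $E_k$.** We continue on $\Omega_1$, and fix and omit the index $k$. By (6),

$$dE=dX-2\sum_{i,j}B_{ij}^2S_{ii}a_j\,dt+\sum_{i\ne j}B_{ij}^2(1-2\xi_i)(1-2\xi_j)S_{ij}\,dt.$$

Here $X$ is twice a component of $\int\mathbf U^Td\boldsymbol\xi$, so $|X|\le1$. The first drift term lies in $[-2E,0]$. By (5), the Cauchy–Schwarz inequality and $B_{ij}\le1$, the second has absolute value at most $E^{1/2}\|\mathbf W+\mathbf P\|_F\le3(mE)^{1/2}$.

The function $F=(E-X+2)^{1/2}$ is therefore absolutely continuous, with $E+1\le F^2\le E+3$ and

$$-F-2\sqrt m\le F'\le2\sqrt m.$$

Since $E(0)=\|\mathbf B\|_\pi^2$, it follows that

$$E(t)^{1/2}\le b\overset{def}{=}\|\mathbf B\|_\pi+2+2\tau\sqrt m\qquad(t\le\tau),\tag{7}$$

$$E(t)^{1/2}\ge e^{-1}\|\mathbf B\|_\pi-2\sqrt m-2\qquad(t\le1).\tag{8}$$

All the summands of $\mathbf W$ have non-negative entries. Thus, for $j\in\mathcal J$,

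$$\langle\mathbf B_j,\mathbf D^{1/2}\mathbf W\mathbf D^{1/2}\rangle\ge\frac{E_j}{|\mathcal J|(1+E_j)^{1/2}}\ge\frac{E_j^{1/2}-1}{|\mathcal J|}.$$

The left side is non-negative and $t_*\ge1$, so integrating over $[0,1]$ and using (8) proves (e).

We also need a bound on $H=\mathbf a^T\mathbf B^{(2)}\boldsymbol\zeta$. By (6), its martingale part is a component of $\int\mathbf U^Td\boldsymbol\xi$, and its drift is at most $E$. Hence (7) gives

$$H(t)\le1+\tau b^2\le2\tau b^2\qquad(t\le\tau).\tag{9}$$

**Step 5: the fluctuations.** We use the exponential inequality for a continuous martingale $X$ with $X_0=0$ and quadratic variation $[X]$ (Revuz and Yor 1999, Chap. IV). For $\Lambda,y>0$ it states that

$$\mathrm P\big(X_t^2>2\Lambda y\text{ and }[X]_t\le y\text{ for some }t\big)\le2e^{-\Lambda}.\tag{10}$$

Fix $\mathbf A\in\mathcal A$, take $k=k(\mathbf A)$, and put $\boldsymbol\Delta=\mathbf A-\mathbf A_k^\circ$. The martingale $(\boldsymbol\Delta\mathbf u)_i$ has quadratic variation at most $2(\mathbf B^{(2)}\boldsymbol\zeta)_i\le N\tau/2$ up to time $\tau$. Apply (10) with $y=2^j/N$, for the at most $C\ell$ integers $j\ge0$ needed to reach $N\tau/2$. Outside the exceptional events,

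$$(\boldsymbol\Delta\mathbf u)_i^2\le8\Lambda(\mathbf B^{(2)}\boldsymbol\zeta)_i+2\Lambda/N\qquad\text{for all }i\text{ and all }t\le\tau.$$

If $\Omega_1$ also occurs, (9) shows that $\int(\boldsymbol\Delta\mathbf u)^Td\boldsymbol\xi$ has quadratic variation at most

$$2\int_0^\tau\sum_ia_i(\boldsymbol\Delta\mathbf u)_i^2\,dt\le16\Lambda\int_0^\tau H\,dt+\Lambda\tau\le33\Lambda\tau^2b^2.$$

Apply (10) once more, with this non-random value of $y$. Outside one further exceptional event, the martingale is bounded in absolute value by $9\Lambda\tau b$.

Over all $\mathbf A\in\mathcal A$ we have used (10) at most $CN^{10}\ell$ times. With $\Lambda$ a large constant multiple of $\ell$, the event $\Omega_3$ that no exception occurs has probability at least $3/4$. On $\Omega_1\cap\Omega_3$,

$$|\langle\mathbf A,\mathbf M\rangle|=2\Big|\int_0^{t_*}(\mathbf A_k^\circ\mathbf u+\boldsymbol\Delta\mathbf u)^Td\boldsymbol\xi\Big|\le1+18\Lambda\tau b,$$

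which gives (d).

**Step 6: exact calibration.** The event $\Omega_1\cap\Omega_2\cap\Omega_3$ has positive probability. So for each $\vartheta$ there is a triple $(\boldsymbol\xi,\mathbf M,\boldsymbol\Gamma)$ satisfying (b)–(e), with constants not depending on $\vartheta$, and satisfying (a) up to errors of at most $\vartheta$. These triples are bounded, and (b)–(e) are closed conditions. Any limit point as $\vartheta\to0$ proves the lemma. □

*Proof of Lemma 3* List the unordered pairs of units in non-decreasing order of $\delta_{ij}$. Let $\mathbf A_t$ be the hollow matrix with entries $\mu_{ij}$ on the first $t$ pairs and zeros elsewhere, and put $F_t=\|\mathbf A_t\|_\pi$. The $F_t$ are non-decreasing and at most $\min(\nu,N)$.

To a block of consecutive indices $t_-\le t\le t_+$ we assign the pair $\mathbf A^\circ=\mathbf A_{t_-}$, $\mathbf B=\mathbf A_{t_+}-\mathbf A_{t_-}$. Then $|\mathbf A_t-\mathbf A^\circ|\le\mathbf B$ throughout the block, and $\|\mathbf B\|_\pi^2=F_{t_+}^2-F_{t_-}^2$.

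*The monotone case.* Summation by parts writes each $\mathbf R\in\mathcal R$ as

$$\mathbf R=\mathbf I+\sum_t\alpha_t\mathbf A_t,\qquad\alpha_t\ge0,\quad\sum_t\alpha_t\le1.\tag{11}$$

Take $\mathcal A=\{\mathbf A_t\}$. For $0<\epsilon\le1$, form blocks according to the integer part of $\epsilon^{-1}\log(1+F_t^2)$. There are at most $C\ell/\epsilon$ blocks, and the one containing $t$ has $\|\mathbf B\|_\pi^2\le2\epsilon(1+F_t^2)$.

Also form coarse blocks according to the integer part of $\log(1+F_t^2)$. For each coarse block add a pair $(\mathbf 0,\mathbf B_j)$, where $\mathbf B_j$ is the first matrix $\mathbf A_t$ of that block. Let $\mathcal J$ index these added pairs, so that $1\le|\mathcal J|\le C\ell$. Every $\mathbf A_t$ dominates, entrywise, some $\mathbf B_j$ with $j\in\mathcal J$ and $\|\mathbf B_j\|_\pi\ge F_t/2-1$.

Parts (d) and (e) of Lemma 2 now give absolute constants $C_1$ and $c_1$ such that, for all $t$,

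$$\langle\mathbf A_t,\mathbf M\rangle\le C_1\ell^2\big(\epsilon^{1/2}F_t+\ell\sqrt m\big),\qquad\langle\mathbf A_t,\boldsymbol\Gamma\rangle\ge c_1F_t/\ell-C_1\sqrt m.$$

Choose $\epsilon=\min\{1,(c_1/C_1)^2\}\,\ell^{-6}$. The term in $F_t$ in the second bound then covers that in the first, and

$$\langle\mathbf A_t,\mathbf M-\boldsymbol\Gamma\rangle\le C\ell^3\sqrt m\le C(m\ell+\ell^5).$$

Since $m\le p+C\ell^7$, the claim follows from (11) and parts (b) and (c).

*The isotropic case.* Take $\mathcal J$ empty. The matrix $\mathbf R-\mathbf I$ is a mixture, of mass at most one, of the hollow matrices $\mathbf A^\omega$ with entries $\mu_{ij}J_0(\omega\delta_{ij})$. It therefore suffices to bound $|\langle\mathbf A^\omega,\mathbf M\rangle|$ uniformly in $\omega$. We use the classical bounds $|J_0(y)|,|J_0'(y)|\le\min(1,y^{-1/2})$. Put $d_0=(\nu\ell)^{4/5}$ and $y_0=d_0^{1/2}$. Split $\mathbf A^\omega$ into a near part, on the pairs with $\omega\delta_{ij}\le y_0$, and a far part.

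The function equal to $J_0$ on $[0,y_0]$ and to zero thereafter has total variation at most $3y_0^{1/2}$. So the near part equals $\sum_t\alpha_t\mathbf A_t$ with $\sum_t|\alpha_t|\le3d_0^{1/4}$. Put the $\mathbf A_t$ in $\mathcal A$, and form blocks according to the integer part of $d_0F_t^2/\nu^2$. There are at most $d_0+1$ blocks, each with $\|\mathbf B\|_\pi\le\nu d_0^{-1/2}$.

For the far part, consider the array consisting of the numbers $\min(\lfloor N^2\omega\delta_{ij}\rfloor,N^6)$ and the indicators of $\omega\delta_{ij}>y_0$, for $i<j$. Each entry is integer-valued and non-decreasing in $\omega$, so the array takes at most $N^8$ values. Two frequencies with the same array have far parts differing by at most $2N^{-2}$ in each entry. Such a difference changes the inner product with $\mathbf M$ by at most $C\ell$.

Add to $\mathcal A$ one far part for each value of the array. Assign to all of them the pair $\mathbf A^\circ=\mathbf 0$, $\mathbf B=d_0^{-1/4}(\mathbf 1\mathbf 1^T-\mathbf I)$, for which $\|\mathbf B\|_\pi\le\nu d_0^{-1/4}$. Then $|\mathcal A|\le N^9$ and $m\le p+Cd_0$. Part (d) gives

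$$|\langle\mathbf A^\omega,\mathbf M\rangle|\le C\big(\ell^2\nu d_0^{-1/4}+\ell^3d_0^{1/4}\sqrt m\big).$$

Here $\ell^2\nu d_0^{-1/4}=\ell d_0$, and

$$\ell^3d_0^{1/4}\sqrt m\le m\ell+\ell^5d_0^{1/2}\le m\ell+\ell d_0+\ell^9.$$

Since $\ell d_0\le\nu^{4/5}\ell^2$, parts (b) and (c) complete the proof. □

*Proof of Theorems 1 and 2* Because $r<n$ and the constant in $r$ may be enlarged, we can assume that $p\le n$ and that $n$ exceeds any given absolute constant. Put $n'=n-r/2$. Let $\pi_i=\min(1,\lambda v_i^{1/2})$ attain $\varphi(n')$, and let $\tilde{\mathbf Z}=\operatorname{diag}(\boldsymbol\pi)^{-1}\mathbf Z$.

We first reduce the population, starting from $\mathbf y=\boldsymbol\pi$. Suppose that $\mathbf y\in[0,1]^N$ has sum $n'$ and has $N_1>n^4$ non-zero entries. Put $t=N_1/(4n)\ge1$ and $\pi_i^*=\min(ty_i,1)$. Apply Lemma 3 to $\boldsymbol\pi^*$ on these $N_1$ units, with $\nu=N_1/4$. Since $N_1$ is large and $p\le N_1^{1/4}$, we have $r_0\le N_1/4$. Replace $\mathbf y$ by $\mathbf y+(\boldsymbol\xi-\boldsymbol\pi^*)/t$.

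Entries with $ty_i\ge1$ are unchanged, and the others become $\xi_i/t$. The new vector therefore lies in $[0,1]^N$ and has at most $N_1/2$ non-zero entries. The values of $\mathbf 1^T\mathbf y$ and $\tilde{\mathbf Z}^T\mathbf y$ are preserved. The change in $\mathbf y$ has $|\cdot|_{\mathcal R}$-norm at most $(N_1/2)^{1/2}/t\le3nN_1^{-1/2}$.

Repeat this until at most $n^4$ entries are non-zero. Summing a geometric series gives $|\mathbf y-\boldsymbol\pi|_{\mathcal R}\le11/n$. Consequently

$$V(\mathbf y)=n'-\|\mathbf y\|^2\le V(\boldsymbol\pi)+2\|\boldsymbol\pi\|\,\|\mathbf y-\boldsymbol\pi\|\le V(\boldsymbol\pi)+1.$$

Now apply Lemma 3 to $\mathbf y$ on its support, with $\nu=n'$. Here $\ell\le4\log n$, so $r_0\le r/4$ if the constant in $r$ is large enough. The resulting $\boldsymbol\xi$ has at most $n$ non-zero entries, and

$$|\boldsymbol\xi-\boldsymbol\pi|_{\mathcal R}^2\le\big\{(V(\mathbf y)+r/4)^{1/2}+11/n\big\}^2\le V(\boldsymbol\pi)+r/2.$$

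Put $w_i=\xi_i/\pi_i$. Then $\mathbf w$ is non-negative and calibrated. Coordinates with $\pi_i=1$ have never moved, so $w_i-1=(\xi_i-\pi_i)/(\lambda v_i^{1/2})$ for every $i$.

Given $\mathbf K$ as in (1), raise its diagonal entries to $v_i$. This preserves positive semidefiniteness and does not decrease the loss. The resulting matrix has entries $(v_iv_j)^{1/2}R_{ij}$ for some $\mathbf R\in\mathcal R$. Hence

$$\mathcal L(\mathbf w,\mathbf K)\le\lambda^{-2}\{V(\boldsymbol\pi)+r/2\}=\varphi(n')+r/(2\lambda^2).$$

Finally, let $\pi_i^-\le\pi_i$ attain $\varphi(n-r)$. Since $v_i/\pi_i^2\ge\lambda^{-2}$,

$$\varphi(n-r)-\varphi(n')=\sum_i\frac{v_i(\pi_i-\pi_i^-)}{\pi_i\pi_i^-}\ge\frac r{2\lambda^2}.\qquad\square$$

*Proof of Theorem 3* Let $\mathcal C$ be the cone of positive semidefinite matrices in the span of $\mathcal K$. For symmetric $\mathbf E$ define

$$\Psi(\mathbf E)=\max_{\mathbf K\in\mathcal C}\big\{\langle\mathbf K,\mathbf E\rangle-\tfrac12\|\mathbf K\|_F^2\big\}.$$

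This function is continuous and non-negative. It vanishes exactly when $\langle\mathbf K,\mathbf E\rangle\le0$ for all $\mathbf K\in\mathcal C$, and it is unchanged if a matrix orthogonal to $\mathcal K$ is added to $\mathbf E$. If $\mathbf K_*$ attains the maximum, strong concavity gives

$$\Psi(\mathbf E+\mathbf E')\le\Psi(\mathbf E)+\langle\mathbf K_*,\mathbf E'\rangle+\tfrac12\|\mathbf E'\|_F^2.\tag{12}$$

Consider the compact set of pairs $(\mathbf b,\boldsymbol\xi)$ with $0\le b_i\le1/\pi_i$ and $0\le\xi_i\le1$ for which $\mathbf w=\mathbf b\circ\boldsymbol\xi$ is calibrated. On this set define

$$\mathbf E=(\mathbf w-\mathbf 1)(\mathbf w-\mathbf 1)^T+\operatorname{diag}\{w_i(b_i-w_i)\}-\operatorname{diag}(\pi_i^{-1}-1),$$

$$\Phi(\boldsymbol\xi)=\sum_i\xi_i+m\log\{m+4V(\boldsymbol\xi)\}.$$

The pair $b_i=1/\pi_i$, $\xi_i=\pi_i$ belongs to the set and has $\mathbf E=\mathbf 0$. For $\Lambda>0$, take a minimiser of $\Phi+\Lambda\Psi(\mathbf E)$. Let $I=\{i:0<\xi_i<1\}$ and $k=|I|$. We claim that $k\le3m$.

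Suppose that $k>3m$. Consider the vectors $\mathbf h$ supported on $I$ such that $\mathbf Z^T(\mathbf b\circ\mathbf h)=\mathbf 0$, and such that the derivative of $\mathbf E$ with respect to $\boldsymbol\xi$ in the direction $\mathbf h$ is orthogonal to $\mathcal K$. They form a space of dimension $j\ge k-m>0$. Let $\mathbf P$ be the orthogonal projection onto it.

Draw $\mathbf h$ uniformly from an orthonormal basis of this space and the negatives of its members. Then $\mathbf h$ has mean zero and covariance $\mathbf P/j$. Put $\beta_i=(1-P_{ii})/(j\xi_i)\ge0$ for $i\in I$, and $\beta_i=0$ otherwise. Define

$$b_i(t)=\frac{b_i}{1+t^2\beta_i},\qquad\xi_i(t)=(\xi_i+th_i)(1+t^2\beta_i).$$

Then $\mathbf w(t)=\mathbf w+t\,\mathbf b\circ\mathbf h$, so the perturbed pair is feasible for small $t$.

The coefficient of $t$ in $\mathbf E(t)$ is orthogonal to $\mathcal K$. The coefficient of $t^2$ is

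$$(\mathbf b\circ\mathbf h)(\mathbf b\circ\mathbf h)^T-\operatorname{diag}\{b_i^2(h_i^2+\xi_i\beta_i)\}.$$

Its mean is $j^{-1}\operatorname{diag}(\mathbf b)(\mathbf P-\mathbf I_I)\operatorname{diag}(\mathbf b)$, where $\mathbf I_I$ projects onto the coordinates in $I$. This mean is negative semidefinite. By (12), the mean change in $\Psi$ is at most $O(|t|^3)$.

Up to terms $O(|t|^3)$, the mean change in $\sum_i\xi_i$ is $t^2(k-j)/j\le t^2m/j$. To the same order, the mean change in $V$ is

$$t^2\Big\{\sum_i(1-2\xi_i)\xi_i\beta_i-1\Big\}\le t^2\,\frac{k-2j}j\le-t^2\,\frac{k-2m}j.$$

The logarithm is concave and $4V(\boldsymbol\xi)\le k$. The mean change in the objective is therefore at most

$$\frac{t^2}j\Big\{m-\frac{4m(k-2m)}{m+k}\Big\}+O(|t|^3).$$

Because $k>3m$, this is negative for small $t\ne0$. That contradicts minimality and proves the claim.

Comparison with the pair $b_i=1/\pi_i$, $\xi_i=\pi_i$ gives $\Phi(\boldsymbol\xi)+\Lambda\Psi(\mathbf E)\le\Phi(\boldsymbol\pi)$. The size of $\mathbf w$ is thus at most

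$$\sum_i\xi_i+k\le n+m\log(1+4n/m)+3m,$$

and $\Psi(\mathbf E)\le\Phi(\boldsymbol\pi)/\Lambda$. Take a limit point as $\Lambda\to\infty$. The size bound persists, and $\Psi(\mathbf E)=0$. Since $w_i(b_i-w_i)\ge0$, the inequality $\langle\mathbf K,\mathbf E\rangle\le0$ gives (3). □

*Proof of Theorem 4* For (i), $\mathcal L(\mathbf w,\mathbf K_\omega)=|\sum_j(w_j-1)e^{\mathrm i\omega x_j}|^2$. By Kronecker's theorem the vectors $(e^{\mathrm i\omega x_j})_j$ are dense in the torus, so the supremum is $(\sum_j|w_j-1|)^2$. Every unsampled unit contributes one to this sum.

For (ii), divide the population into $2n$ groups of size $g=\lfloor N/(2n)\rfloor\ge N/(4n)$ and one group, possibly empty, of remaining units. For $\boldsymbol\sigma\in\{-1,1\}^{2n+1}$ let $\mathbf f_\sigma$ equal $\sigma_k$ on group $k$. Then $\mathbf f_\sigma\mathbf f_\sigma^T$ is a correlation matrix.

A vector $\mathbf w$ of size at most $n$ vanishes on at least $n$ of the first $2n$ groups. For uniform $\boldsymbol\sigma$, the variable $\mathbf f_\sigma^T(\mathbf w-\mathbf 1)$ is therefore $g$ times a sum of $n$ independent signs, plus an independent symmetric variable. The standard lower bound for binomial tails gives

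$$\mathrm P\big\{\mathbf f_\sigma^T(\mathbf w-\mathbf 1)\ge gt\sqrt n\big\}\ge\alpha\overset{def}{=}\tfrac12e^{-Ct^2},\qquad1\le t\le\sqrt n.$$

These events are half-spaces in $\boldsymbol\sigma$, a class of Vapnik–Chervonenkis dimension at most $2n+2$. For a class of dimension $D$, some set of at most $CD\alpha^{-1}\log(2/\alpha)$ points meets every member of probability at least $\alpha$ (Blumer et al. 1989). Hence some set of at most $ne^{C_2t^2}$ sign vectors meets all these events, where $C_2\ge1$ is absolute.

Take $t^2=C_2^{-1}\log(d/n)$, which lies in $[1,n]$ under the conditions on $d$. For every $\mathbf w$, one of the corresponding matrices has loss at least $g^2t^2n\ge t^2N^2/(16n)$. □

## References

Aronow, P.M., Lopatto, P.: Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572 (2026)

Bansal, N., Dadush, D., Garg, S.: An algorithm for Komlós conjecture matching Banaszczyk's bound. SIAM J. Comput. **48**, 534–553 (2019)

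Bellhouse, D.R.: Some optimal designs for sampling in two dimensions. Biometrika **64**, 605–611 (1977)

Bickel, P.J., Herzberg, A.M.: Robustness of design against autocorrelation in time I. Ann. Stat. **7**, 77–95 (1979)

Bickel, P.J., Lehmann, E.L.: A minimax property of the sample mean in finite populations. Ann. Stat. **9**, 1119–1122 (1981)

Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension. J. ACM **36**, 929–965 (1989)

Carlson, C., Kolla, A., Li, R., Mani, N., Sudakov, B., Trevisan, L.: Lower bounds for max-cut in H-free graphs via semidefinite programming. SIAM J. Discrete Math. **35**, 1557–1568 (2021)

Cheng, C.-S., Li, K.-C.: A minimax approach to sample surveys. Ann. Stat. **11**, 552–563 (1983)

Cochran, W.G.: Relative accuracy of systematic and stratified random samples for a certain class of populations. Ann. Math. Stat. **17**, 164–177 (1946)

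Deville, J.-C., Tillé, Y.: Efficient balanced sampling: the cube method. Biometrika **91**, 893–912 (2004)

Godambe, V.P., Joshi, V.M.: Admissibility and Bayes estimation in sampling finite populations I. Ann. Math. Stat. **36**, 1707–1722 (1965)

Grafström, A., Lundström, N.L.P., Schelin, L.: Spatially balanced sampling through the pivotal method. Biometrics **68**, 514–520 (2012)

Hájek, J.: Optimum strategy and other problems in probability sampling. Čas. Pěst. Mat. **84**, 387–423 (1959)

Karatzas, I., Shreve, S.E.: Brownian Motion and Stochastic Calculus, 2nd edn. Springer, New York (1991)

Karnin, Z., Liberty, E.: Discrepancy, coresets, and sketches in machine learning. arXiv:1906.04845 (2019)

Lovett, S., Meka, R.: Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. **44**, 1573–1582 (2015)

Matoušek, J.: Geometric Discrepancy. Springer, Berlin (1999)

Pesenti, L., Vladu, A.: Discrepancy minimization via regularization. In: Proceedings of the ACM–SIAM Symposium on Discrete Algorithms (2023)

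Rabhi, Y., Wiens, D.P.: Robust sampling designs for a possibly misspecified stochastic process. Stat. Sin. **26**, 1525–1542 (2016)

Revuz, D., Yor, M.: Continuous Martingales and Brownian Motion, 3rd edn. Springer, Berlin (1999)

Robertson, B., Price, C., Reale, M., Davies, P.: Unequal-probability distributional balance and the Horvitz–Thompson estimator. arXiv:2611.17273 (2026)

Royall, R.M.: Robustness and optimal design under prediction models for finite populations. Surv. Methodol. **18**, 179–185 (1992)

Royall, R.M., Herson, J.: Robust estimation in finite populations I. J. Am. Stat. Assoc. **68**, 880–889 (1973)

Schoenberg, I.J.: Metric spaces and completely monotone functions. Ann. Math. **39**, 811–841 (1938)

Welsh, A.H., Wiens, D.P.: Robust model-based sampling designs. Stat. Comput. **23**, 689–701 (2013)

Wiens, D.P.: A note on minimax robustness of designs against correlated or heteroscedastic responses. Biometrika **111**, 1071–1075 (2024)

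Zhai, Z., Wiens, D.P.: Robust model-based stratification sampling designs. Can. J. Stat. **43**, 554–577 (2015)
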